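# Generic Linearization of Weak KKT Points and Limit Theorems for Smoothing SAA with Definable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing and sample average approximation (SAA) method for non-smooth, non-convex stochastic programs. The data are definable in an o-minimal structure (for instance, semialgebraic), the abstract constraint set is compact, and the Lipschitz modulus is square integrable. The distribution is otherwise arbitrary. We prove that the graph of the expected Clarke gradient is rectifiable and has a tangent plane almost everywhere. Hence, for almost every linear perturbation of the objective, all approximate solutions near any weak KKT point, saddle points included, obey one linear expansion. For gradient consistent smoothings and under the Jourani constraint qualification, all KKT points of the smoothed SAA problems then lie within $O_P(N^{-1/2})$, plus a smoothing bias, of the weak KKT set. A sequence of them converging to a given point is asymptotically normal if the bias is $o(N^{-1/2})$. The bias has no distribution-free rate: for every schedule of positive smoothing parameters tending to zero, some distribution makes convergence arbitrarily slow. We also treat stochastic programs with complementarity constraints and bounded multipliers.

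**Key Words.** Smoothing, sample average approximation, weak KKT point, o-minimal structure, rectifiability, asymptotic normality.

**2020 Mathematics Subject Classification.** 90C15, 90C31, 90C33, 49J53.

## 1 Introduction

Lin, Luo and Zhang [15], building on Xu and Zhang [26], gave a smoothing SAA method for stochastic programs with non-smooth objective and constraints. We take up their problem with a linear term added to the objective:

$$\min\ \mathbb E[f(x,\xi)]-v^Tx\quad\text{s.t.}\quad x\in\mathcal X,\ \ g(x)\le0,\ \ h(x)=0. \tag{1.1}$$

Given iid samples $\xi^1,\dots,\xi^N$ and a smoothing parameter $\epsilon$, the method computes a KKT point of

$$\min\ \frac1N\sum_{i=1}^N\hat f(x,\xi^i,\epsilon)-v^Tx\quad\text{s.t.}\quad x\in\mathcal X,\ \ \hat g(x,\epsilon)\le0,\ \ \hat h(x,\epsilon)=0. \tag{1.2}$$

In [15], accumulation points are shown to be weak KKT points of (1.1), and an exponential estimate is given for optimal values. Two questions remain. How far is a computed KKT point from a true one? How should $\epsilon$ depend on $N$?

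Known answers to the first question assume regularity of the true problem. This is so for the distance estimates in [19, 25] and the limit laws in [7, 13]. Without such hypotheses one can still compare empirical and true subdifferentials. Davis and Drusvyatskiy [6] do so for weakly convex integrands. Tian and Royset show that uniform laws fail in general [22] but hold, with rate $N^{-1/2}$, for definable integrands [23]. These results control residuals rather than distances to solutions.

One would like the missing regularity to hold for almost every $v$. This is true for convex problems by Mignot's theorem [16], and random tilts are used in convex stochastic optimization in [2]. It is also true for definable problems, by Drusvyatskiy, Ioffe and Lewis [9]. However, an expectation of definable functions is usually not definable. Bolte, Le and Pauwels [4] recover definability by restricting the density. For general distributions, metric regularity can fail at every point (Example 3.1).

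We show that a pointwise form of regularity survives for every distribution. Our results concern definable data on a compact set.

- Theorem 3.1 extends Mignot's expansion to expectations of definable subdifferentials with an integrable bound. It applies at all solutions for almost every $v$, with no convexity, Clarke regularity or density assumption.
- Theorem 4.1 adds a second moment, gradient consistency and the constraint qualification of [15]. For almost every $v$ it gives a root-$N$ bound, up to a smoothing bias, for all KKT points of (1.2). It also gives a central limit theorem for sequences converging to a given point, when the bias is negligible.
- Theorem 4.2 shows that no positive schedule $\epsilon_N$ gives a rate for all distributions. A sample-dependent stopping rule does.
- Theorem 5.1 covers stochastic mathematical programs with equilibrium constraints (SMPEC). For smooth data, bounded multipliers and almost every canonical perturbation, the choice $\epsilon_N=1/N$ used in [15] has negligible bias.

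The main difficulty is rectifiability. We count the points at which level sets from independent scenarios meet. Almost surely these points are transversal, outside a negligible set, and so they can be detected by rectifiable currents. The counting adapts the packing argument of Chazelle and Welzl [5]; see also Haussler [12]. The transversality lemma is in the spirit of Kleiman [14]. Multilinearity of determinants was used for differences of convex functions by Pokorný and Rataj [17], and Minkowski content bounds for that class appear in [11].

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $\|M\|=\sup_{y\in M}|y|$, and $\mathbb D(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, with $\mathbb D(\emptyset,B)=0$. The symbol $\partial$ denotes the Clarke gradient or Jacobian, and bd denotes the boundary. The cone $N_{\mathcal X}$ is the limiting normal cone. It has closed graph and agrees with the cone in [15] when $\mathcal X$ is convex.

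The law of $\xi$ is a Borel probability $P$ on a definable set $\Xi$, and $P_N$ is the empirical measure. Expectations of sets are Aumann integrals. A set is *countably $k$-rectifiable* if countably many Lipschitz images of $R^k$ cover it up to an $\mathcal H^k$-null set. Projections of Borel sets are universally measurable, and we use this without comment.

"Definable" refers to a fixed o-minimal expansion of the real field. Semialgebraic functions and the exponential function belong to one such structure. We use the following facts.

**(F1)** [8] Definable sets decompose into finitely many $C^2$ cells and obey the usual dimension formulas. Cells are locally closed and definably homeomorphic to open cubes. Connected components are path connected. The boundary of a definable subset of $R^k$ has dimension less than $k$.

**(F2)** [8] For a definable family $W_\theta$ there is a definable family of finite sets $Y_\theta\subset W_\theta$, of uniformly bounded size, meeting every connected component of $W_\theta$.

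**(F3)** [8, Ch. 5; 24, §§2.4, 2.6, 2.14] A definable family $\Phi(s,\cdot)$ of functions is a VC class. If a subfamily has envelope $\kappa$, then $\sup_s|(P_N-P)\Phi(s,\cdot)|$ over that subfamily tends to zero almost surely when $\mathbb E\kappa<\infty$. Its mean is at most $C(\mathbb E\kappa^2/N)^{1/2}$, where $C$ depends only on $\Phi$.

**(F4)** [3] For a definable locally Lipschitz $\varphi$, there is a finite partition of $R^n$ into definable $C^1$ manifolds $M$ such that every element of $\partial\varphi(x)$ projects onto $T_xM$ as the gradient of $\varphi|_M$. Similarly, $N_{\mathcal X}(x)\perp T_xM$ for a suitable partition of a closed definable set $\mathcal X$. Both properties survive refinement.

**Definition 2.1** Let $Z\subset R^n$ be definable. A definable mapping $\mathcal A:Z\times\Xi\rightrightarrows R^n$ with nonempty compact convex values is *thin* if, for each $\xi$, there is a finite partition of $Z$ into definable $C^1$ manifolds $M$ with

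$$V(z,\xi):=\operatorname{span}\big(\mathcal A(z,\xi)-\mathcal A(z,\xi)\big)\perp T_zM\qquad(z\in M).$$

By (F4), the Clarke gradient of a definable integrand is thin. A common refinement shows that, for any finitely many $\xi_j$,

$$\dim\Big\{z:\ \dim\sum\nolimits_jV(z,\xi_j)\ge l\Big\}\le n-l. \tag{2.1}$$

**Lemma 2.1** *Let $K_\xi$ be a random nonempty compact convex set with $\mathbb E\|K_\xi\|^2<\infty$. Then $\{\mathbb E[\operatorname{Proj}_{K_\xi}(w)]:w\in R^n\}$ is dense in $\mathbb E[K_\xi]$.*

**Proof.** The function $q(w)=\mathbb E\max_{a\in K_\xi}(a^Tw-|a|^2/2)$ has gradient $\mathbb E[\operatorname{Proj}_{K_\xi}(w)]$. If $y\in\mathbb E[K_\xi]$, then $q(w)-y^Tw$ is bounded below. Its gradient therefore takes arbitrarily small values. ■

For problem (1.1) we assume the following.

**Assumption 2.1**

(i) $\mathcal X$ is compact and definable. The functions $f,g,h$ are definable and locally Lipschitz in $x$.

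(ii) The smoothings $\hat f,\hat g,\hat h$, in the sense of [18], are definable and locally Lipschitz in $(x,\epsilon)$. They are $C^1$ in $x$ for $0<\epsilon\le1$ and equal $f,g,h$ at $\epsilon=0$. They are gradient consistent: as $(x',\epsilon)\to(x,0)$, all cluster points of their $x$-derivatives lie in $\partial_xf(x,\xi)$, $\partial g(x)$, $\partial h(x)$, respectively.

(iii) $\|\partial_x\hat f(x,\xi,\epsilon)\|\le\kappa(\xi)<\infty$ on $\mathcal X\times\Xi\times[0,1]$, and $\mathbb E\kappa^2<\infty$.

(iv) The Jourani constraint qualification holds at each feasible $x$. That is, no $(\lambda,\mu)\ne0$ with $\lambda\ge0$ and $\lambda^Tg(x)=0$ satisfies $0\in\partial g(x)^T\lambda+\partial h(x)^T\mu+N_{\mathcal X}(x)$.

A feasible $x$ is a *weak KKT point* of (1.1) if, for some $\mu$ and some $\lambda\ge0$ with $\lambda^Tg(x)=0$,

$$v\in\mathbb E[\partial_xf(x,\xi)]+\partial g(x)^T\lambda+\partial h(x)^T\mu+N_{\mathcal X}(x).$$

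## 3 Stability Analysis for Expected Subdifferentials

In this section we show that the graph of the expectation of a thin mapping has tangent planes almost everywhere. A *mean map* is a map $u(z)=\mathbb E[\Phi(z,\xi)]$ with $\Phi$ bounded and definable, possibly discontinuous.

### 3.1 Packing estimates

A *packing* in a pseudometric space is a finite family $(z_i,r_i)$ with $0<r_i\le1$ and $d(z_i,z_j)>r_i+r_j$ for $i\ne j$. The *$k$-packing content* of a set is the supremum of $\sum r_i^k$ over packings centered in it. Maximal packings with equal radii show that finite content implies finite $\mathcal H^k$ measure.

Below, $Q$ is a finite Borel measure on a definable set $\Omega$. We put $\Theta=\Omega\times(-1,1)$ and $\nu=Q\otimes\mathcal L^1$. The set $\Theta^0$ is a single point of mass one.

**Lemma 3.1** *Let $W$ be definable with $\dim W\le k$. Let $\phi:W\times\Omega\to[-1,1]$ be definable and continuous in its first argument, and put*

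$$d(w,w')=\int|\phi(w,\omega)-\phi(w',\omega)|\,dQ(\omega).$$

*For $\theta=(\omega_j,t_j)_{j\le l}\in\Theta^l$, let $W_\theta=\{w\in W:\phi(w,\omega_j)=t_j,\ j\le l\}$, and choose $Y_\theta$ by (F2). Given $w_0\in W$ and $r>0$, let $G_l$ be the set of $\theta\in\Theta^l$ such that $d(w,w_0)\le r$ for some $w\in Y_\theta$. Then*

$$r^k\le(k+1)^k\sum_{l=0}^kr^{k-l}\,\nu^l(G_l). \tag{3.1}$$

**Proof.** Put $\rho=r/(k+1)$. Let $H_l$ be the set of $\theta\in\Theta^l$ for which $W_\theta$ has a point within distance $l\rho$ of $w_0$. Then $\nu^0(H_0)=1$. Also $\nu^{k+1}(H_{k+1})=0$, because a definable image of $W$ in $R^{k+1}$ is Lebesgue null.

Let $l\le k$ and $\theta\in H_l\setminus G_l$. Choose $w_1\in W_\theta$ with $d(w_1,w_0)\le l\rho$. The component of $w_1$ contains a point of $Y_\theta$, and that point is farther than $\rho$ from $w_1$. Follow a path toward it in $W_\theta$, and stop at the first point $w_2$ with $d(w_1,w_2)=\rho$.

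If $t$ lies between $\phi(w_1,\omega)$ and $\phi(w_2,\omega)$, the intermediate value theorem gives $(\theta,\omega,t)\in H_{l+1}$. These pairs $(\omega,t)$ have measure $\rho$. Hence

$$\nu^{l+1}(H_{l+1})\ge\rho\big(\nu^l(H_l)-\nu^l(G_l)\big).$$

Dividing by $\rho^{l+1}$ and summing yields $1\le\sum_l\rho^{-l}\nu^l(G_l)$. ■

For a definable family of sets $A_\omega$, put

$$d_Q(z,z')=Q\{\omega:\ A_\omega\text{ contains exactly one of }z,z'\}.$$

If the sets are open, their indicators are the pointwise limits, as $\tau\downarrow0$, of

$$\phi^\tau(z,\omega)=\min\{1,\operatorname{dist}(z,A_\omega^c)/\tau\}.$$

**Lemma 3.2** (a) *For a definable family $W_\beta$ of sets of dimension at most $k$, the $k$-packing contents of $(W_\beta,d_Q)$ are uniformly bounded. The same holds for the Euclidean sets $u(W_\beta)$, where $u$ is a mean map.*

(b) *Suppose the $A_\omega$ are open subsets of $R^k$ and include the half-spaces $\{z_j>t\}$, $j\le k$, $|t|<1$, weighted by Lebesgue measure in $t$. Let $E\subset(0,1)^k$ be compact. If $E\cap\bigcap_{j\le k}\operatorname{bd}A_{\omega_j}=\emptyset$ for $Q^k$-almost every $(\omega_1,\dots,\omega_k)$, then $\mathcal H^k(E)=0$ in the metric $d_Q$.*

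**Proof.** (a) Each $A_\omega$ is a union of boundedly many cells, and each cell is a difference of two open sets, definably in $\omega$. Using these open sets in place of $A_\omega$ only increases $d_Q$. So assume that the $A_\omega$ are open.

A packing for $d_Q$ remains a packing for the pseudometric $d^\tau$ of $\phi^\tau$ when $\tau$ is small. Apply (3.1) at each center. The balls are disjoint and $\#Y_\theta\le M$ uniformly in $(\beta,\tau,\theta)$, so each $\theta$ is counted at most $M$ times. Thus

$$\sum_ir_i^k\le M(k+1)^k\sum_{l\le k}\nu(\Theta)^l.$$

For a mean map, rescale so that $\Phi$ takes values in $[0,1]^m$. Take $\omega=(j,\xi,t)$, $A_\omega=\{z:\Phi_j(z,\xi)>t\}$ and $Q=\text{counting}\otimes P\otimes\mathcal L^1|_{(0,1)}$. Then $|u(z)-u(z')|\le d_Q(z,z')$.

(b) Use $W=[0,1]^k$ and a packing with $K$ centers in $E$ and equal radii $r$. The half-spaces give $d^\tau(z,z')\ge|z-z'|$ for $\tau<1$. The terms with $l<k$ in (3.1) contribute $O(r)$ in total.

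For $l=k$, almost every counted $\theta$ has all its levels in $(0,1)$. It therefore yields a point within $r$ of $E$ and within $\tau$ of every $\operatorname{bd}A_{\omega_j}$. Letting $\tau\downarrow0$ gives

$$Kr^k\le Cr+C\,Q^k\Big\{\operatorname{dist}\Big(E,\bigcap\nolimits_j\operatorname{bd}A_{\omega_j}\Big)\le r\Big\}.$$

The right side tends to zero with $r$, since $E$ is compact. The balls of radius $2r$ about a maximal packing cover $E$. ■

### 3.2 Rectifiability of mean maps

**Lemma 3.3** *Let $B_\omega\subset R^k$ be a definable family of closed sets of dimension less than $k$. There is a countable union $L$ of closed definable sets of dimension less than $k$ such that:*

(i) *$Q\{\omega:z\in B_\omega\}=0$ for every $z\notin L$;*

(ii) *for $Q^k$-almost every $(\omega_1,\dots,\omega_k)$, near each point of $\bigcap_jB_{\omega_j}\setminus L$ the sets $B_{\omega_j}$ are $C^2$ hypersurfaces with linearly independent normals.*

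**Proof.** For each $e$, choose a countable union $F_e$ of definable sets of dimension at most $e$ with the largest possible $Q$-measure. Take these unions nested. The restriction of $Q$ to $F_e\setminus F_{e-1}$ vanishes on definable sets of dimension less than $e$.

Hence $Q=\sum_lQ_l$, where $Q_l$ is carried by a cell of dimension $e_l$ and vanishes on definable sets of smaller dimension. Identify that cell definably with $R^{e_l}$. By Fubini's theorem, products of the $Q_l$ also vanish on definable sets of less than full dimension.

Fix $l$ and write $e=e_l$. The set $I=\{(z,\omega)\in R^k\times R^e:z\in B_\omega\}$ has dimension at most $k+e-1$. Let $L_l$ be the closure of the set of $z$ whose fiber in $I$ has dimension $e$. Then $\dim L_l<k$, and $L=\bigcup_lL_l$ satisfies (i).

Consider points of $I$ with $z\notin L_l$. Call such a point *good* if $I$ is locally the zero set of a $C^2$ function $b$ with $\nabla_\omega b\ne0$ there. The other points form a definable set of dimension at most $k+e-2$. Indeed, outside a set of that dimension $I$ is locally a $C^2$ hypersurface. A relatively open piece on which $\nabla_\omega b=0$ would contain an open subset of some $\{z\}\times R^e$, forcing $z\in L_l$.

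Now fix $l_1,\dots,l_k$ and put $\bar e=\sum_je_{l_j}$. Consider all $(z,\omega_1,\dots,\omega_k)$ with $z\in\bigcap_jB_{\omega_j}\setminus\bigcup_jL_{l_j}$. Those for which $(z,\omega_i)$ is not good form a set of dimension at most

$$(k+e_{l_i}-2)+\sum_{j\ne i}(e_{l_j}-1)=\bar e-1.$$

So they involve only a null set of tuples $(\omega_j)$.

The remaining points form a $C^2$ manifold of dimension $\bar e$, given locally by $b_j(z,\omega_j)=0$. Its projection to $R^{\bar e}$ is critical exactly where the vectors $\nabla_zb_j$ are dependent. The critical values form a definable set, which has dimension less than $\bar e$ by Sard's theorem. This proves (ii). ■

**Proposition 3.1** *If $u$ is a mean map and $W$ is definable with $\dim W\le k$, then $u(W)$ is countably $k$-rectifiable.*

**Proof.** We may assume $k\ge1$. By Lemma 3.2(a), definable sets of dimension less than $k$ have $\mathcal H^k$-null images. So we may take $W=(0,1)^k$. It suffices to treat $u(z)=(z,\mathbb E[\Phi(z,\xi)])$ with $\Phi\in[0,1]^m$.

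(I) *Reduction to open sets.* Take the superlevel sets $A_\omega$ from Lemma 3.2(a), together with the half-spaces in Lemma 3.2(b). Apply Lemma 3.3 to their boundaries and put $W_0=W\setminus L$. Then $u(W\cap L)$ is null.

Replace each $A_\omega$ by the interior of its closure. This changes $A_\omega$ only on its old boundary, so neither $u$ nor $d_Q$ changes on $W_0$. At a new boundary point where the old boundary is a $C^2$ hypersurface, $A_\omega$ is now locally one open side of that hypersurface.

For a Borel set $\Omega'\subset\Omega$, put

$$\psi_{\Omega'}(z)=Q\{\omega\in\Omega':z\in A_\omega\},\qquad\psi^\tau_{\Omega'}(z)=\int_{\Omega'}\phi^\tau(z,\omega)\,dQ.$$

By Lemma 3.3(i), $\psi_{\Omega'}$ is continuous on $W_0$, and

$$\psi^\tau_{\Omega'}(z_\tau)\to\psi_{\Omega'}(z)\quad\text{whenever }\tau\downarrow0\text{ and }z_\tau\to z\in W_0. \tag{3.2}$$

On $W_0$, the last $m$ components of $u$ have the form $\psi_{\Omega'}$. Let $u^\tau$ be the corresponding Lipschitz approximation of $u$.

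(II) *Construction of currents.* Fix a countable algebra generating the Borel sets of $\Omega$. For each tuple $R=(\Omega_1,\dots,\Omega_k)$ from this algebra, let $\psi^\tau=(\psi^\tau_{\Omega_j})_{j\le k}$. Let $T^\tau$ be the current of integration over the graph $(u^\tau,\psi^\tau)(W)$. It has no boundary in $W\times R^{m+k}$.

Suppose each of $\chi_1,\dots,\chi_k$ is a coordinate function or some $\phi^\tau(\cdot,\omega)$. The definable map $\chi$ has finite fibers almost everywhere, of uniformly bounded size. The area formula gives

$$\int_W|\det\nabla\chi|\,dz=\int_{[0,1]^k}\#\chi^{-1}(t)\,dt\le M. \tag{3.3}$$

By multilinearity, every $k\times k$ minor of $\nabla(u^\tau,\psi^\tau)$ is an integral of such determinants against a finite measure. Hence the masses of $T^\tau$ are bounded.

The Federer–Fleming compactness theorem [21, Theorem 27.3] says that integer rectifiable currents with locally bounded masses and boundary masses have a subsequence converging to an integer rectifiable current. Let $T_R$ be such a limit as $\tau\downarrow0$. Its mass measure $\|T_R\|$ is carried by a $\sigma$-compact, countably $k$-rectifiable set. Project this set to the $u$-coordinates, and let $\Sigma$ be the union of these projections over all $R$. We claim that $\mathcal H^k(u(W_0)\setminus\Sigma)=0$.

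Suppose not. The set $u(W_0)$ is Borel and has finite measure. So there is a compact $E\subset W_0$ with $\mathcal H^k(u(E))>0$ and $u(E)\cap\Sigma=\emptyset$. By (3.2), each point of $\operatorname{spt}T_R$ above $E$ has its $u$-coordinates in $u(E)$. Therefore

$$\|T_R\|(E\times R^{m+k})=0\quad\text{for every }R. \tag{3.4}$$

(III) *Counting intersections.* For $\bar\omega=(\omega_1,\dots,\omega_k)$, write $X_{\bar\omega}=\bigcap_j\operatorname{bd}A_{\omega_j}$ and $\phi^\tau_{\bar\omega}=(\phi^\tau(\cdot,\omega_j))_{j\le k}$.

For almost every $\bar\omega$, each $z\in X_{\bar\omega}\cap E$ is a transversal intersection and is isolated in $X_{\bar\omega}$. The signed distances to the $k$ boundaries form a $C^1$ chart near $z$. In this chart $\phi^\tau_{\bar\omega}$ has components $\min\{1,\max\{0,s_j/\tau\}\}$. Thus, for small $\tau$, the integral of $\det\nabla\phi^\tau_{\bar\omega}$ near $z$ equals a fixed sign $\iota(z,\bar\omega)=\pm1$.

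Let $E'$ be the intersection of $E$ with a closed rational ball, and put

$$I(E',\bar\omega)=\sum_{z\in X_{\bar\omega}\cap E'}\iota(z,\bar\omega).$$

Choose $\eta_\sigma\in C_c^\infty(W;[0,1])$ equal to one near $E'$, with supports shrinking to $E'$ as $\sigma\downarrow0$. If $y_1,\dots,y_k$ are the $\psi$-coordinates, then

$$T^\tau(\eta_\sigma\,dy_1\wedge\dots\wedge dy_k)=\int_{\Omega_1\times\dots\times\Omega_k}\int_W\eta_\sigma\det\nabla\phi^\tau_{\bar\omega}\,dz\,dQ^k. \tag{3.5}$$

The inner determinant vanishes almost everywhere except within distance $\tau$ of all $k$ boundaries. So, for almost every $\bar\omega$, the inner integral equals $I(E',\bar\omega)$ once $\sigma$ and then $\tau$ are small enough. It is bounded by $M$, by (3.3).

Let $\tau\downarrow0$ along the subsequence, and then let $\sigma\downarrow0$. The left side of (3.5) tends to zero by (3.4). Bounded convergence gives

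$$\int_{\Omega_1\times\dots\times\Omega_k}I(E',\bar\omega)\,dQ^k=0.$$

This holds for every $R$, so $I(E',\cdot)=0$ almost everywhere. There are countably many $E'$, and rational balls separate the points of the finite set $X_{\bar\omega}\cap E$. Hence $X_{\bar\omega}\cap E=\emptyset$ almost everywhere. Lemma 3.2(b) now gives $\mathcal H^k(u(E))=0$, a contradiction. ■

### 3.3 Generic linearization

**Theorem 3.1** *Let $Z\subset R^n$ be bounded and definable, and let $\mathcal A$ be thin. Suppose that $\sup_z\|\mathcal A(z,\xi)\|$ is finite for every $\xi$ and integrable. Put*

$$\Gamma=\{(z,y):z\in Z,\ y\in\mathbb E[\mathcal A(z,\xi)]\}.$$

(a) *$\Gamma$ is countably $n$-rectifiable and has finite $n$-packing content. At $\mathcal H^n$-almost every $p\in\Gamma$ there is an $n$-dimensional subspace $T_p$ with $\operatorname{dist}(p'-p,T_p)=o(|p'-p|)$ as $p'\to p$ in $\Gamma$.*

(b) *For Lebesgue almost every $v$, only finitely many $\bar z$ satisfy $(\bar z,v)\in\Gamma$. For each of them there is a matrix $J$ such that*

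$$z-\bar z=J(y-v)+o(|y-v|)\quad\text{as }(z,y)\to(\bar z,v)\text{ in }\Gamma. \tag{3.6}$$

*Moreover, $J\mathcal A(\bar z,\xi)$ is a singleton almost surely.*

**Proof.** Divide $\mathcal A$ by the definable function $k_0(\xi)=1+\sup_z\|\mathcal A(z,\xi)\|$ and replace $P$ by $k_0P/\mathbb Ek_0$. This only rescales $y$, so assume $\|\mathcal A\|\le1$. Put

$$\Phi(z,w,\xi)=\operatorname{Proj}_{\mathcal A(z,\xi)}(w),\qquad u(z,w)=(z,\mathbb E[\Phi(z,w,\xi)]).$$

By Lemma 2.1, the image of $u$ is dense in $\Gamma$.

(I) *Packing.* By density, it suffices to consider packings with centers $p_i=u(z_i,w_i)$ and radii $r_i$. For each $i$, apply Lemma 3.1 with $W=R^n$, $\phi(w,(j,\xi))=\Phi_j(z_i,w,\xi)$, $Q=\text{counting}\otimes P$, $w_0=w_i$ and $r=r_i/2$. Choose the finite sets $Y_\theta(z)$ definably in $(\theta,z)$, and call the resulting parameter sets $G_{i,l}$.

For $\theta\in\Theta^l$ with scenarios $\xi_1,\dots,\xi_l$, let $Z_\theta$ be the set in (2.1). The map $w\mapsto(\Phi(z,w,\xi_j))_{j\le l}$ factors through the orthogonal projection onto $\sum_jV(z,\xi_j)$. If $z\notin Z_\theta$, its image has dimension less than $l$, so almost every choice of $l$ levels gives an empty level set. Thus $z_i\in Z_\theta$ for almost every $\theta\in G_{i,l}$.

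For such $\theta$, the set

$$\hat Y_\theta=\{(z,w):z\in Z_\theta,\ w\in Y_\theta(z)\}$$

has a point whose image under $u$ lies within $r_i/2$ of $p_i$. These images, with radii $r_i/2$, form a packing. Since $\dim\hat Y_\theta\le n-l$, Lemma 3.2(a) gives

$$\sum_{i:\ \theta\in G_{i,l}}(r_i/2)^{n-l}\le C$$

for almost every $\theta$. Integrating over $\theta$ and summing (3.1) over $i$ bounds $\sum_ir_i^n$.

(II) *Rectifiability.* Fix a sample sequence along which $P_N\Phi\to P\Phi$ uniformly, as (F3) allows. For each $z$, the increasing subspaces $V_N(z)=\sum_{i\le N}V(z,\xi^i)$ eventually stabilize. The final subspace contains every $P\Phi(z,w,\cdot)-P\Phi(z,0,\cdot)$.

So $\Gamma$ is covered by the images of the sets

$$\{(z,y):z\in Z,\ y\in V_N(z)\cap2\mathbb B\},\qquad N=1,2,\dots,$$

under the mean map $(z,y)\mapsto(z,\mathbb E[\Phi(z,0,\xi)]+y)$. These sets have dimension at most $n$ by (2.1). Proposition 3.1 applies.

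(III) *Tangent planes.* Up to a null set, $\Gamma$ is covered by countably many compact subsets $M$ of $n$-dimensional $C^1$ submanifolds [10, 3.2.29]. Fix $M$ and $\eta\in(0,1)$. Let $K$ be the set of $p\in M$ for which there are points $p'\in\Gamma\setminus\{p\}$ arbitrarily close to $p$ with $\operatorname{dist}(p',M)\ge\eta|p'-p|$. Suppose that $\mathcal H^n(K)>0$.

For any $\sigma>0$, the balls $B(p,2|p'-p|)$ with $|p'-p|<\sigma$ cover $K$. We have $\mathcal H^n(M\cap B(p,r))\le Cr^n$. The $5r$-covering lemma therefore gives a finite disjoint subfamily with $\sum|p_i'-p_i|^n\ge c>0$, where $c$ is independent of $\sigma$.

The closed balls $B(p_i',\eta|p_i'-p_i|/2)$ are disjoint. They lie within $2\sigma$ of $M$ and at positive distance from it. Repeating the construction with a much smaller $\sigma$ gives balls disjoint from the earlier ones. Continuing in this way contradicts (I).

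Thus $\operatorname{dist}(p',M)=o(|p'-p|)$ at almost every $p\in M$. This proves (a), with $T_p$ the tangent space of the submanifold.

(IV) *Generic fibers.* Let $\pi(z,y)=y$. The exceptional points in (III) have Lebesgue null image under $\pi$. By Sard's theorem, so do the points where $\pi|_{T_p}$ is singular. Almost all fibers are finite because $\mathcal H^n(\Gamma)<\infty$ [10, 2.10.25].

At a point $p=(\bar z,v)$ of any remaining fiber, write $T_p=\{(Jy,y):y\in R^n\}$. Then

$$|z-\bar z-J(y-v)|=o(|z-\bar z|+|y-v|),$$

which implies (3.6). Applying (3.6) along segments in the convex set $\mathbb E[\mathcal A(\bar z,\xi)]$ shows that $J$ is constant on that set. The width of $J\mathcal A(\bar z,\xi)$ in each coordinate direction is nonnegative and has mean zero, so it vanishes almost surely. ■

The expansion (3.6) constrains every nearby point of the graph, so it implies strong metric subregularity. It cannot be improved to metric regularity, which holds generically for definable problems [9].

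**Example 3.1** Let $f(x,\xi)=\xi_1\max\{0,x-\xi_2\}$, with $\xi_2$ uniform on $[0,1]$. Choose a Borel set $B$ such that both $B$ and its complement have positive measure in every subinterval. Put $\xi_1=1$ if $\xi_2\in B$, and $\xi_1=-1$ otherwise. On $(0,1)$, the expected gradient is $\int_0^x(2\cdot1_B-1)\,dt$. It is continuous and monotone on no interval. A continuous open function on an interval is monotone, so metric regularity fails at every point of $(0,1)$.

## 4 Convergence Analysis for the Smoothing SAA Method

We use a formulation that also covers Section 5. Let $Z\subset R^n$ be compact and definable. For $0\le\epsilon\le1$, put

$$D_\epsilon(z)=\mathbb E[\mathcal G(z,\xi,\epsilon)]+\mathcal N(z,\epsilon),\qquad D_{N,\epsilon}(z)=\frac1N\sum_{i=1}^N\mathcal G(z,\xi^i,\epsilon)+\mathcal N(z,\epsilon).$$

We impose two conditions.

**(H1)** $\mathcal G$ is definable with nonempty compact convex values, and $\|\mathcal G\|\le\kappa(\xi)<\infty$ with $\mathbb E\kappa^2<\infty$. It is outer semicontinuous in $(z,\epsilon)$ at points with $\epsilon=0$, and $\mathcal G(\cdot,\cdot,0)$ is thin.

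**(H2)** $\mathcal N$, which may have empty values, is definable and outer semicontinuous at points with $\epsilon=0$. There is a finite partition of $Z$ into definable $C^1$ manifolds $M$ with $\mathcal N(z,0)\perp T_zM$.

Write $S(v)=D_0^{-1}(v)$ and $S_{N,\epsilon}(v)=D_{N,\epsilon}^{-1}(v)$.

**Lemma 4.1** *Under Assumption 2.1, (H1) and (H2) hold for data such that $S(v)$ is the weak KKT set of (1.1) and $S_{N,\epsilon}(v)$, for $\epsilon>0$, is the KKT set of (1.2).*

**Proof.** Take $Z=\mathcal X$ and $\mathcal G=\partial_x\hat f$. Then (H1) follows from gradient consistency and (F4). If $x$ is feasible for (1.2), let $\mathcal N(x,\epsilon)$ be the union of

$$\partial_x\hat g(x,\epsilon)^T\lambda+\partial_x\hat h(x,\epsilon)^T\mu+N_{\mathcal X}(x)$$

over all $\mu$ and all $\lambda\ge0$ with $\lambda^T\hat g(x,\epsilon)=0$. Otherwise let it be empty.

Suppose $y_k\in\mathcal N(x_k,\epsilon_k)$ and $(x_k,\epsilon_k,y_k)\to(x,0,y)$. Then $x$ is feasible for (1.1). If the multipliers were unbounded, dividing by their norms and passing to a limit would contradict Assumption 2.1(iv). So they are bounded, and $y\in\mathcal N(x,0)$.

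Finally, choose a partition as in (F4) for $\mathcal X$ and all components of $g,h$, with each component of constant sign on each piece. Active constraints vanish on the piece, so their Clarke gradients are normal to it. ■

### 4.1 Rate of convergence and asymptotic normality

Put $\Phi(z,w,\epsilon,\xi)=\operatorname{Proj}_{\mathcal G(z,\xi,\epsilon)}(w)$. For fixed $v$, define the *sampling error* and the *smoothing bias* by

$$\Delta_N=\sup_{z,w,\epsilon}|(P_N-P)\Phi(z,w,\epsilon,\cdot)|,\qquad b(\epsilon)=\mathbb D\big(\operatorname{gph}D_\epsilon\cap(Z\times(v+\mathbb B)),\ \operatorname{gph}D_0\big).$$

By (F3), $\Delta_N\to0$ almost surely and $\mathbb E\Delta_N=O(N^{-1/2})$. If $\kappa$ is bounded, the bounded differences inequality also gives

$$\operatorname{Prob}\{\Delta_N>t\}\le c_1e^{-c_2Nt^2}.$$

Fatou's lemma, applied to support functions, shows that $\mathbb E[\mathcal G]$ is outer semicontinuous at $\epsilon=0$. Since it is bounded, the same holds for $D_\epsilon$. Hence $\operatorname{gph}D_0$ is closed, and $b(\epsilon)\to0=b(0)$ as $\epsilon\downarrow0$.

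**Theorem 4.1** *Assume (H1) and (H2). For Lebesgue almost every $v$, the following hold.*

(i) *$S(v)$ is finite. At each $\bar z\in S(v)$, the expansion (3.6) holds on $\operatorname{gph}D_0$ with a matrix $J$ such that $J\mathcal G(\bar z,\xi,0)$ is almost surely a singleton $\{a(\xi)\}$.*

(ii) *There are $c,\delta>0$ such that, whenever $\Delta_N+b(\epsilon)\le\delta$,*

$$\mathbb D(S_{N,\epsilon}(v),S(v))\le c\,(\Delta_N+b(\epsilon)).$$

(iii) *Let $0\le\epsilon_N\to0$. Suppose that random points $z_N$ converge in probability to $\bar z\in S(v)$, and that $\eta_N:=\operatorname{dist}((z_N,v),\operatorname{gph}D_{N,\epsilon_N})\to0$ in probability. Then*

$$z_N-\bar z=-\frac1N\sum_{i=1}^N\big(a(\xi^i)-\mathbb Ea\big)+o_P(N^{-1/2})+O_P\big(b(\epsilon_N)+\eta_N\big).$$

*In particular, if $b(\epsilon_N)+\eta_N=o_P(N^{-1/2})$, then $\sqrt N(z_N-\bar z)$ converges in law to a centered normal vector with the covariance of $a(\xi)$, which may be singular.*

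**Proof.** (i) For each positive integer $R$, the mapping

$$\mathcal A(z,\xi)=\mathcal G(z,\xi,0)+\big(\operatorname{span}\mathcal N(z,0)\cap R\mathbb B\big)$$

is thin. If $y\in D_0(z)$ and $|y|\le R-\mathbb E\kappa$, then $y\in\mathbb E[\mathcal A(z,\xi)]$. Apply Theorem 3.1 for every $R$.

(ii) By (i), compactness of $Z$ and closedness of the graph, there are $c'>0$ and $\delta\in(0,1)$ such that

$$\operatorname{dist}(z,S(v))\le c'|y-v|\quad\text{for }(z,y)\in\operatorname{gph}D_0,\ |y-v|\le\delta.$$

If $S(v)$ is empty, this means that there are no such pairs. Let $z\in S_{N,\epsilon}(v)$. Lemma 2.1, applied to $P_N$, gives $y\in D_\epsilon(z)$ with $|y-v|\le\Delta_N$. The pair $(z,y)$ is within $b(\epsilon)$ of $\operatorname{gph}D_0$. The claim follows with $c=c'+1$.

(iii) Choose $(z',y')\in\operatorname{gph}D_{N,\epsilon_N}$ within $\eta_N+1/N$ of $(z_N,v)$. By Lemma 2.1, there are $w$ and $\zeta\in\mathcal N(z',\epsilon_N)$ with

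$$|y'-P_N\Phi(z',w,\epsilon_N,\cdot)-\zeta|\le1/N.$$

Put $e_N=(P_N-P)\Phi(z',w,\epsilon_N,\cdot)$, so that $|e_N|\le\Delta_N$. The point $P\Phi(z',w,\epsilon_N,\cdot)+\zeta$ belongs to $D_{\epsilon_N}(z')$ and equals $v-e_N+O(\eta_N+1/N)$. With probability tending to one, we can move this pair to $\operatorname{gph}D_0$ at cost $b(\epsilon_N)$. Then (3.6) gives

$$z_N-\bar z=-Je_N+o_P(N^{-1/2})+O_P(b(\epsilon_N)+\eta_N).$$

It remains to identify $Je_N$, which we do by the standard equicontinuity argument. Take the definable version $a=J\Phi(\bar z,0,0,\cdot)$ and put

$$\kappa_\sigma(\xi)=\sup\{|J\Phi(z,w,\epsilon,\xi)-a(\xi)|:\ |z-\bar z|\le\sigma,\ \epsilon\le\sigma,\ w\in R^n\}.$$

By (i) and outer semicontinuity, $\kappa_\sigma\to0$ almost surely as $\sigma\downarrow0$. Since $\kappa_\sigma\le2\|J\|\kappa$, we also have $\mathbb E\kappa_\sigma^2\to0$.

For each fixed $\sigma$, with probability tending to one, $|z'-\bar z|\le\sigma$ and $\epsilon_N\le\sigma$. On that event, (F3) bounds $\sqrt N|Je_N-(P_N-P)a|$ by a random variable of mean at most $C(\mathbb E\kappa_\sigma^2)^{1/2}$. Letting $\sigma\downarrow0$ gives $Je_N=(P_N-P)a+o_P(N^{-1/2})$. ■

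The case $\epsilon=0$ is unsmoothed SAA and has no bias term. The theorem does not assert that every point of $S(v)$ is approached, but saddle points can be. Suppose that (1.1) has no functional constraints, $\bar x$ is interior to $\mathcal X$, and $J$ is invertible. Then $D_0(x)=v+J^{-1}(x-\bar x)+o(|x-\bar x|)$. Kakutani's theorem, applied to $x\mapsto x-J(D_{N,\epsilon}(x)-v)$ on a small ball, gives a solution in that ball for large $N$ and small $\epsilon$.

### 4.2 Choice of the smoothing parameter

For a fixed distribution, $b(\epsilon_N)=o(N^{-1/2})$ whenever $\epsilon_N$ decreases fast enough. No positive schedule works for all distributions, even for a standard smoothing.

Take $\mathcal X=[-1,2]$, no functional constraints, and

$$f(x,\xi)=\xi_1\max\{0,\xi_2(x-\xi_3)\}.$$

Replace $\max\{0,z\}$ by the piecewise quadratic smoothing of [1]. Its derivative is $\sigma(z/\epsilon)$, where $\sigma(t)=\min\{1,\max\{0,(1+t)/2\}\}$. Assumption 2.1 holds for every compactly supported law.

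**Theorem 4.2** *Let $\epsilon_N\in(0,1]$ and $r_N>0$ be any sequences tending to zero. There is a compactly supported law for which $\mathbb E[f(\cdot,\xi)]$ is convex and $C^1$ and the following holds for almost every $v\in(0,1)$. The set $S(v)$ is a singleton, and almost surely*

$$\limsup_{N\to\infty}\ \mathbb D(S_{N,\epsilon_N}(v),S(v))/r_N=\infty.$$

*The slowly converging points can be taken to be local minimizers of (1.2).*

**Proof.** Put $\ell_1=1/2$. Given $\ell_k$, choose $N_k\ge16^k$ such that $\epsilon_{N_k}\le\ell_k/8$ and $r_{N_k}\le\ell_k/k$. Then set $\ell_{k+1}=\epsilon_{N_k}/8$.

Let $\xi_3=\sum_kd_k\ell_k$, where the $d_k\in\{0,1\}$ are independent fair digits. Independently, let $(\xi_1,\xi_2)$ equal $(2,2)$ or $(-2,1)$ with equal probabilities. The derivative of $\mathbb E[f]$ is the continuous distribution function $\Psi$ of $\xi_3$. So $S(v)=\Psi^{-1}(v)$ is a singleton for non-dyadic $v\in(0,1)$.

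The expected smoothed derivative is

$$\Psi_\epsilon(x)=\mathbb E\big[q((x-\xi_3)/\epsilon)\big],\qquad q(t)=2\sigma(2t)-\sigma(t).$$

Here $q=0$ on $(-\infty,-1]$, $q=1$ on $[1,\infty)$, and $q\ge9/8$ on $[1/2,3/4]$.

Fix $k$ and write $\epsilon=\epsilon_{N_k}$. The first $k$ digits split the law of $\xi_3$ into $2^k$ clusters. Each has mass $2^{-k}$ and lies in an interval $[c_j,c_j+\epsilon/4]$, where $c_{j+1}-c_j\ge\ell_k\ge8\epsilon$ and $j$ starts at zero. Consequently,

$$\Psi_\epsilon(c_j-2\epsilon)=j2^{-k},\qquad\Psi_\epsilon(c_j+3\epsilon/4)\ge(j+9/8)2^{-k}.$$

For almost every $v\in(0,1)$, the binary expansion gives infinitely many $k$ with $0<2^kv-(j+1)\le1/16$ for some $j\ge0$. Also $\mathbb E\Delta_{N_k}=O(4^{-k})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Delta_{N_k}<2^{-k}/16$ for all large $k$.

For these $k$, the objective of (1.2) has negative derivative at $c_j-2\epsilon$ and positive derivative at $c_j+3\epsilon/4$. It has a local minimizer between them. The true solution is at least $c_{j+1}$, because $v>(j+1)2^{-k}$. The distance between the two points is therefore at least $7\ell_k/8\ge7kr_{N_k}/8$. ■

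A sample-dependent rule avoids this obstruction. Applying $b(\epsilon)\to0$ to the empirical measure shows that, for each fixed sample,

$$\sup_{z\in S_{N,\epsilon}(v)}\operatorname{dist}\big((z,v),\operatorname{gph}D_{N,0}\big)\to0\quad\text{as }\epsilon\downarrow0.$$

Decrease $\epsilon$ until the computed point has this residual at most $1/N$. Theorem 4.1(iii), used with $\epsilon_N=0$, then gives asymptotic normality of any such sequence converging in probability to a point of $S(v)$. The rule does not involve $P$.

## 5 Applications to SMPEC

Consider the SMPEC of [15] with canonical perturbations $v=(v^0,v^G,v^H)$:

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,\xi)]-x^Tv^0\quad\text{s.t.}\quad0\le\mathbb E[G(x,\xi)]-v^G\ \perp\ \mathbb E[H(x,\xi)]-v^H\ge0. \tag{5.1}$$

Let $\mathcal X$, $f$ and $\hat f$ satisfy Assumption 2.1(i)–(iii). Let $F=(G,H)$, with values in $R^{2m}$, be definable and $C^1$ in $x$, with $|F|$ and $\|\nabla_xF\|$ at most $\kappa(\xi)$ on $\mathcal X$. The method replaces expectations by sample averages, and each complementarity pair $(s,t)$ by the smoothed Fischer–Burmeister equation

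$$s+t-\sqrt{s^2+t^2+\epsilon^2}=0.$$

For $\epsilon\ge0$, define

$$K_\epsilon=\{(s,t,\alpha,\beta):\ s,t\ge0,\ \ st=\epsilon^2/2,\ \ s\alpha=t\beta,\ \ \alpha\beta\ge0\}.$$

For $\epsilon>0$, membership says that $(s,t)$ solves the smoothed equation and that $(\alpha,\beta)$ is a multiple of its gradient. For $\epsilon=0$, it gives complementarity and the multiplier conditions of C-stationarity [20].

Fix a positive integer $R$. Put $z=(x,\lambda)$, $Z=\mathcal X\times R\mathbb B\subset R^{n+2m}$, and

$$\mathcal G(z,\xi,\epsilon)=\big(\partial_x\hat f(x,\xi,\epsilon)-\nabla_xF(x,\xi)^T\lambda\big)\times\{F(x,\xi)\},$$

$$\mathcal N(z,\epsilon)=N_{\mathcal X}(x)\times\{-y:\ (y_i,y_{m+i},\lambda_i,\lambda_{m+i})\in K_\epsilon,\ i\le m\}.$$

Then $S(v)$ consists of the weakly C-stationary pairs of (5.1) with $|\lambda|\le R$. Here, as in [15], "weakly" refers to the use of $\mathbb E[\partial_xf]$. The set $S_{N,\epsilon}(v)$ consists of the corresponding KKT pairs of the smoothed SAA problem.

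**Theorem 5.1** *Under the assumptions of this section, for almost every $v\in R^{n+2m}$ and every $R$, all conclusions of Theorem 4.1 hold for these pairs. If $f$ is $C^1$ in $x$ and $\hat f=f$, then $b(\epsilon)=O(\epsilon^{2/3})$. In that case, for $\epsilon_N=o(N^{-3/4})$, every sequence of these KKT pairs converging in probability to a point of $S(v)$ is asymptotically normal at rate $N^{-1/2}$.*

**Proof.** Condition (H1) follows from (F4) and gradient consistency. The mapping $\mathcal N$ has closed graph. Partition $Z$ using a partition of $\mathcal X$ from (F4) and the signs of the coordinates of $\lambda$. At $\epsilon=0$ we have $y_i\lambda_i=0$ for every $i\le2m$, so $\mathcal N(z,0)$ is normal to each piece. Thus (H2) holds.

For the bias, take $(s,t,\alpha,\beta)\in K_\epsilon$ with $\epsilon>0$. By symmetry assume $s\ge t$, so that $t\le\epsilon$. If $s\le\epsilon^{2/3}$, replace $s$ and $t$ by zero. Otherwise replace $t$ and $\alpha$ by zero, noting that

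$$|\alpha|=|\beta|\,\epsilon^2/(2s^2)\le R\epsilon^{2/3}/2.$$

In either case we reach $K_0$ by a move of size $O(\epsilon^{2/3})$, without increasing $|\lambda|$. Since $\mathbb E[\mathcal G]$ is independent of $\epsilon$ and Lipschitz in $\lambda$, the bound on $b$ follows. ■

No constraint qualification is needed for these bounded-multiplier statements. The condition on $\epsilon_N$ includes the choice $1/N$ made in [15].

## 6 Conclusions

For definable data on a compact set, with a square integrable Lipschitz modulus, the linearization needed for a quantitative SAA theory holds at every weak KKT point for almost every linear perturbation. Under the hypotheses of Section 4, sampling contributes an error of order $N^{-1/2}$ for every such distribution. Smoothing has no comparable universal rate, although its effect can be controlled from the sample.

The exceptional set of perturbations and the constants depend on the distribution. The results therefore give no guarantee for a prescribed value such as $v=0$. They also do not show that weak KKT points are KKT points for the Clarke gradient of the expected objective.
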